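# Superconvergence in Compressive Sensing on Manifolds Using a Mixture of Factor Analyzers: Constructions and Performance Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—A mixture of $T$ factor analyzers describes a $d$-dimensional manifold by flat pieces, and its Wasserstein distance from the data distribution is at least of order $T^{-2/d}$. We ask whether the compressive sensing (CS) reconstruction that Bayes' rule computes from the mixture can be more accurate than the mixture itself. It can. One mixture, chosen before the measurement matrix, reconstructs the signals of a smooth closed manifold with error $T^{-4/d+o(1)}$, and $d+1$ random measurements per signal suffice. Under a nondegeneracy condition, the exponent $4/d$ is optimal among mixtures that cover the manifold at a single noise scale. With specially chosen weights and noise levels, the error decays faster than any power of $T$. This holds everywhere on a curve, and outside a set of vanishing volume in higher dimensions.**

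***Index Terms*—Compressive sensing, low-rank Gaussian, manifold approximation, mixture of factor analyzers, posterior mean, saturation, superconvergence.**

## I. Introduction

Signals on a low-dimensional manifold are determined by a few random projections [2]. Chen *et al.* [1] turned this fact into an algorithm. They cover the manifold with $T$ flat Gaussians, forming a mixture of factor analyzers (MFA), and reconstruct a signal by its posterior mean, which is available in closed form. Their performance bounds treat a signal drawn from one component of the mixture. The signals of interest, however, lie on the curved manifold. For example, if the curve of shifts of a pulse is covered by $T$ tangent segments, a typical pulse misses the nearest segment by about $T^{-2}$.

The posterior mean averages the predictions of overlapping components, so their errors might cancel. This is not automatic. The weights are positive, and the mixture is fixed before the measurement matrix is known. We therefore ask: *how much more accurate than the mixture can the reconstruction be?*

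Later analyses of CS with Gaussian mixtures [3]–[5] also take the signal from the model. For signals on a manifold, the guarantees known to us are no better than the error of the model. Iwen and Maggioni [6] reconstruct on one plane of a piecewise-linear approximation, and $T$ tangent planes have error of order $T^{-2/d}$ (the rate $T^{-4/d}$ in [7] is for the *squared* error). Spherical pieces improve this to $T^{-3}$ on curves [8]. Jalal *et al.* [9] allow any prior, with an error bound proportional to its Wasserstein distance from the data distribution. Proposition 2 below shows that such a bound cannot improve on $T^{-2/d}$ for Gaussian mixtures. Piecewise polynomials reach higher orders [10], but they give up the Gaussian model and its analytic inversion.

This paper establishes three results.

- The posterior mean of an MFA with $d$ factors per component attains error $T^{-4/d+o(1)}$. The main step is that a manifold smoothed at scale $\delta$ can be approximated, to any polynomial accuracy, with $\delta^{-d/2-o(1)}$ components, and this exponent is sharp. For comparison, the posterior rates in [11], which cover a broader class of densities, correspond at best to $\delta^{-d}$ components.
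- The exponent $4/d$ cannot be improved by mixtures that cover the manifold at one noise scale, whatever their rank.
- Other mixtures, still with positive weights, attain every polynomial rate. The rate is uniform on curves, and holds for all but a vanishing fraction of signals in any dimension.

Several ingredients are borrowed. Second-order bias under Gaussian smoothing is familiar from ridge estimation [12]. Pieces whose width is the square of their length come from curvelets [13], and Gaussian versions appear in [14]. Deconvolution followed by discretization is standard for mixtures [15], as are Gaussian lattice sums [16]. Extrapolation in an added noise variance is the idea of [17]. The second result is analogous to Korovkin's saturation theorem for positive operators [18].

Section II studies how well an MFA can represent a manifold, and Section III expresses the CS error as a centroid. The bounds are stated and proved in Section IV. Section V concludes.

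## II. Mixtures of Factor Analyzers Near a Manifold

### A. Model and Notation

Let $M\subset\mathbb R^N$ be a compact $C^\infty$ submanifold of dimension $d\ge1$, without boundary. Let $\nu$ be a probability distribution on $M$ with a smooth positive density. Training data perturbed by noise of size $\delta$ have distribution

$$Q_\delta=\nu*\mathcal N(0,\delta^2I).$$

As in [1], an MFA is a distribution

$$P=\sum_{t=1}^T\lambda_t\,\mathcal N(\chi_t,\Omega_t),\qquad \Omega_t=A_tA_t^\top+\alpha_t^{-1}I, \tag{1}$$

and we write $p$ for its density. The number of factors of a component is the rank of $A_t$.

We write $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$ in the dimension of its argument, and set $\varphi=\varphi_1$ and $g=\varphi_{1/\sqrt2}$. Constants $c,C>0$ may depend on $M$, $N$, $\nu$ and on parameters declared fixed. They never depend on $T$, $\delta$, the signal or the measurement matrix. The notation $O(\delta^\infty)$ means $O(\delta^n)$ for every $n$.

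### B. Gaussian Lattice Sums

**Lemma 1:** Let $q$ be a polynomial with bounded degree and coefficients, $a\in\mathbb R^N$ and $R\ge1$. Let $\Lambda\subset R^{-1}\mathbb Z^N$ contain every lattice point within distance $R$ of $a$. Then, for all $x$,

$$\Big|R^{-N}\sum_{z\in\Lambda}(qg)(z-a)\,g(x-z)-((qg)*g)(x-a)\Big|\le Ce^{-cR^2-c|x-a|^2}.$$

*Proof:* Translate so that $a=0$. We have

$$g(z)g(x-z)=\varphi(x)\,\varphi_{1/2}(z-x/2). \tag{2}$$

By Poisson summation, the sum over the whole translated lattice differs from the integral by at most $C\varphi(x)(1+|x|)^{\deg q}e^{-cR^2}$. The omitted terms have $|z|>R$, and they are bounded using $g(z)g(x-z)\le Ce^{-|z|^2/2-|x|^2/3}$. ∎

### C. Number of Components for a Smoothed Manifold

**Proposition 1:** Fix $\eta,\beta>0$. For all small $\delta$ there is an MFA with $d$ factors per component and $\alpha_t^{-1}=\delta^2/2$ such that

$$T\le\delta^{-d/2-\eta},\qquad \|P-Q_\delta\|_1\le\delta^\beta .$$

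Its means lie within $o(1)$ of $M$, and its covariances are $o(1)$.

The proof is in the Appendix. The next result gives the converse.

**Proposition 2:** For every mixture $P$ of $T$ Gaussians, with arbitrary covariances, there is a set $M_0\subset M$ of volume at least $c$ such that

$$P\{z:\operatorname{dist}(z,M_0)\le\delta\}\le C(\delta T^{2/d})^{1/3}\qquad\text{for all }\delta>0. \tag{3}$$

Consequently, the Wasserstein distance satisfies $W_1(P,\nu)\ge cT^{-2/d}$. Also, $\|P-Q_\delta\|_1\ge c$ unless $T\ge c\delta^{-d/2}$.

*Proof:* Let $x_0$ maximize $|x|$ on $M$, and let $\pi_M$ be the nearest-point projection onto $M$. The function $|\pi_Mz|^2$ has a local maximum at $x_0$. Hence $h(z)=|z|^2-|\pi_Mz|^2$ has Hessian at least $I$ on a ball $U$ centered at $x_0$. On this ball $|h|\le C\operatorname{dist}(\cdot,M)$. Every line therefore meets

$$U_\delta=\{z\in U:\operatorname{dist}(z,M)\le\delta\}$$

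in a set of length at most $C\sqrt\delta$.

Consider a Gaussian with mean $\chi$ and largest variance $\sigma^2$. Conditioning on the coordinates orthogonal to its leading axis shows that it gives $U_\delta$ mass at most $C\sqrt\delta/\sigma$. It gives $\{|z-\chi|>r\}$ mass at most $N\sigma^2/r^2$. The smaller of these two bounds is at most $C(\delta/r^2)^{1/3}$.

Take $r=c_0T^{-1/d}$. Let $M_0$ consist of the points of $M\cap\frac12U$ that are farther than $2r$ from every mean, where $\frac12U$ is the concentric ball of half the radius. For small $c_0$, this set has volume at least $c$. The preceding bound proves (3) when $\delta\le r$, and (3) is trivial when $\delta>r$.

With $\delta$ a small multiple of $T^{-2/d}$, (3) forces any coupling of $\nu$ and $P$ to move mass $c$ by more than $\delta$. Finally, $Q_\delta$ gives the set in (3) mass at least $c$, which proves the last claim. ∎

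## III. CS Inversion for Signals on the Manifold

### A. The Reconstruction Error as a Centroid

We observe $y=\Phi x$, where $x\in M$, $\Phi\in\mathbb R^{m\times N}$ and $d<m<N$. The noise-free reconstruction of [1] is

$$\hat x_P=\sum_t\tilde\lambda_t\big[\chi_t+\Omega_t\Phi^\top(\Phi\Omega_t\Phi^\top)^{-1}(y-\Phi\chi_t)\big],\qquad \tilde\lambda_t\propto\lambda_t\,\mathcal N(y;\Phi\chi_t,\Phi\Omega_t\Phi^\top). \tag{4}$$

For a given $x$, this depends on $\Phi$ only through $V=\ker\Phi$. We therefore take the rows of $\Phi$ to be orthonormal, and write $\Pi=I-\Phi^\top\Phi$.

Call the pair $(x,\Phi)$ *$\kappa$-stable* if

$$|\Phi(x'-x)|\ge\kappa|x'-x|\qquad\text{for all }x'\in M.$$

Suppose $\Phi$ is an orthonormalized Gaussian matrix. The unit secants issuing from $x$ have a $\kappa$-net of size $C\kappa^{-d}$, and $\Pr(|\Phi v|\le2\kappa)\le C\kappa^m$ for each unit vector $v$. Stability at $x$ thus fails with probability at most $C\kappa^{m-d}$. Likewise, it holds at all $x\in M$ simultaneously with probability at least $1-C\kappa^{m-2d}$. From now on $\kappa$ is fixed.

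For a signed measure $S$ with density $s$, put

$$Z(S)=\int_Vs(x+v)\,dv,\qquad Y(S)=\int_Vv\,s(x+v)\,dv .$$

Since (4) is the posterior mean,

$$\hat x_P-x=Y(P)/Z(P). \tag{5}$$

We use (5) to define $\hat x$ for other priors as well. If $S=S_0*\mathcal N(0,\sigma^2I)$, then

$$\big(Z(S),Y(S)\big)=\int\big(1,\Pi(z-x)\big)\,\varphi_\sigma(\Phi(z-x))\,S_0(dz). \tag{6}$$

### B. Inversion Under a Smoothed Prior

Both lemmas below also hold for $m=N$, in which case $Z(S)=s(x)$.

**Lemma 2:** Fix $J\ge1$. Let $f\ge0$ be smooth on $M$, and let $S_\sigma=(f\,\mathrm{vol})*\mathcal N(0,\sigma^2I)$. Uniformly over $\kappa$-stable pairs,

$$\sigma^{m-d}Z(S_\sigma)=\sum_{0\le j<J}a_j\sigma^{2j}+O(\sigma^{2J}),\qquad \sigma^{m-d}Y(S_\sigma)=\sum_{1\le j<J}b_j\sigma^{2j}+O(\sigma^{2J}).$$

The coefficients are bounded and independent of $\sigma$, and $a_0\ge cf(x)$. The bounds depend on $f$ only through bounds on finitely many derivatives.

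*Proof:* By stability, points outside a fixed neighborhood of $x$ contribute $O(\sigma^\infty)$ to (6). Within that neighborhood, write $M$ as a graph $x+\psi(t)$ over $t\in T_xM$, so that $|\psi(t)|\ge|t|$. Insert a smooth cutoff and substitute $t=\sigma w$. The two quantities become

$$\int\big(1,\Pi\psi(\sigma w)\big)\,\varphi\big(\Phi\psi(\sigma w)/\sigma\big)\,F(\sigma w)\,dw,$$

where $F$ is smooth and compactly supported, with $F(0)=f(x)$.

The function $\psi(\sigma w)/\sigma=\int_0^1D\psi(\tau\sigma w)w\,d\tau$ is smooth across $\sigma=0$, and its $\sigma$-derivatives grow polynomially in $w$. Stability gives $|\Phi\psi(\sigma w)/\sigma|\ge\kappa|w|$. The integral is therefore smooth in $\sigma\in[-1,1]$, with uniformly bounded derivatives. The substitution $w\to-w$ shows that it is even in $\sigma$. At $\sigma=0$ its second component vanishes, and its first is at least $(2\pi)^{(d-m)/2}f(x)$. Taylor's theorem completes the proof. ∎

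**Lemma 3:** Let $P$ and $Q$ be convolutions of $\mathcal N(0,\delta^2I/2)$ with probability measures having bounded second moments. If $\|P-Q\|_1\le\delta^\beta$, then for all $x\in M$,

$$|Z(P-Q)|+|Y(P-Q)|\le C\delta^{\beta/(2m+2)-m}.$$

*Proof:* Let $s$ be the density of $P-Q$, and for $y\in\mathbb R^m$ set

$$H(y)=(H_0,H_1)(y)=\int_V(1,v)\,s(\Phi^\top y+v)\,dv .$$

By Cauchy–Schwarz, $\|H\|_1\le C\delta^{\beta/2}$. The Gaussian convolution makes $H$ Lipschitz with constant $C\delta^{-m-1}$. Any integrable Lipschitz function on $\mathbb R^m$ satisfies $\|H\|_\infty^{m+1}\le C\operatorname{Lip}(H)^m\|H\|_1$. It remains to note that $Z=H_0(\Phi x)$ and $Y=H_1(\Phi x)-H_0(\Phi x)\Pi x$. ∎

## IV. Bounds on the Reconstruction Error

We measure performance by

$$\mathcal E_\kappa(P)=\sup\{|\hat x_P-x|:(x,\Phi)\text{ is }\kappa\text{-stable}\}.$$

A single mixture must thus serve all stable measurement matrices. Three definitions are needed.

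*a) Admissibility:* Fix $K>1+\max_M|x|$. A mixture is admissible at scale $\delta$ if $\Omega_t\succeq\delta^2I/2$, $|\chi_t|\le K$ and $\|\Omega_t\|\le K$ for all $t$.

*b) Faithfulness:* Fix $L\ge1$. A mixture is faithful at scale $\delta$ if

$$\Omega_t\succeq\delta^2I\ \text{ for all }t,\qquad \mathbb E_P\operatorname{dist}(X,M)^{d+5}\le L\delta^{d+5},\qquad \min_Mp\ge\delta^{d-N}/L. \tag{7}$$

This formalizes the covering picture of [1]. The mixture stays within about one noise width of $M$ and leaves no part of $M$ uncovered.

*c) Nondegeneracy:* Let $\mathcal C_x$ be the union of $T_xM$ and the lines spanned by $x'-x$, for $x'\in M$. We call $M$ nondegenerate if some regular curve on $M$ has, at some point $x_*$, an acceleration vector outside $\mathcal C_{x_*}$. The shift manifold $(\cos a,\sin a,\cos2a,\sin2a)$ is an example, as is its product with any closed manifold.

### A. Superconvergence Result

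Let $P_i$ be the MFA obtained from $P$ by adding $(i-1)\delta^2$ to every noise variance $\alpha_t^{-1}$.

**Theorem 1:** Fix $J\ge1$, and let $\beta=(2N+2)(d+2J)$. For small $\delta$, every admissible MFA with $\|P-Q_\delta\|_1\le\delta^\beta$ satisfies

$$\mathcal E_\kappa(P)\le C\delta^2. \tag{8}$$

At every $\kappa$-stable pair it also satisfies

$$\Big|\sum_{i=1}^J(-1)^{i-1}\binom Ji\hat x_{P_i}-x\Big|\le C\delta^{2J}. \tag{9}$$

It is faithful at scale $\delta/\sqrt2$, with $L$ depending only on $M$ and $\nu$.

In particular, for each fixed $\eta>0$ and all large $T$, there is an MFA with at most $T$ components, $d$ factors per component and a common noise variance such that

$$\mathcal E_\kappa(P)\le CT^{-4/(d+2\eta)} .$$

*Proof:* Convolution contracts the $L^1$ norm, so $\|P_i-Q_{\sqrt i\delta}\|_1\le\delta^\beta$. By Lemma 3, the values of $Z$ and $Y$ for these two priors differ by $O(\delta^{d-m+2J})$. Apply Lemma 2 with $f$ the density of $\nu$. Since $a_0\ge c$, we may divide the two expansions to obtain

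$$\hat x_{P_i}-x=\sum_{1\le j<J}c_j(i\delta^2)^j+O(\delta^{2J}),\qquad 1\le i\le J,$$

where the vectors $c_j$ are bounded and independent of $i$. Taking $i=1$ gives (8). The sum $\sum_{i=1}^J(-1)^{i-1}\binom Ji i^j$ equals $1$ for $j=0$ and $0$ for $1\le j<J$, which gives (9).

We next check (7). The distribution $Q_\delta$ satisfies the moment bound. By Cauchy–Schwarz and admissibility, replacing $Q_\delta$ by $P$ changes that moment by $O(\delta^{\beta/2})=o(\delta^{d+5})$. Lemmas 2 and 3 with $m=N$ give $p\ge c\delta^{d-N}$ on $M$.

The last claim follows from Proposition 1 with $\delta=T^{-2/(d+2\eta)}$. ∎

### B. Saturation Result

**Theorem 2:** Let $M$ be nondegenerate and fix $L$. There are $\kappa_0,\delta_0,c,c'>0$ such that every mixture of $T$ Gaussians that is faithful at a scale $\delta\le\delta_0$ satisfies

$$\mathcal E_\kappa(P)\ge c\,\delta^2\ge c'\,T^{-4/d}\qquad\text{for all }\kappa\le\kappa_0 .$$

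There is no restriction on the number of factors.

### C. Proof of Theorem 2

We tilt the kernel of $\Phi$ within an osculating plane of a curve on $M$. The second difference of the bias with respect to the tilt will be a positive multiple of a posterior second moment.

*1) Measurement matrices.* Put $k=N-m$. Choose a chart $\gamma$ with $\gamma(0)=x_*$ and $e=\partial_1^2\gamma(0)\notin\mathcal C_{x_*}$.

The projection of $\mathcal C_{x_*}$ onto $e^\perp$ is a cone whose unit vectors have $\kappa$-nets of size $C\kappa^{-d}$. A random $(k-1)$-dimensional subspace of $e^\perp$ has codimension $m>d$ in $e^\perp$. By the net argument of Section III-A, it almost surely meets this cone only at $0$. Let $e_2,\dots,e_k$ be a basis of such a subspace, and define the $N\times k$ matrices

$$E_s(u)=\big[\partial_1^2\gamma(u)+s\,\partial_1\gamma(u),\ e_2,\dots,e_k\big].$$

The range of $E_0(0)$ meets $\mathcal C_{x_*}$ only at $0$. The set $\{(x,v):x\in M,\ v\in\mathcal C_x,\ |v|=1\}$ is compact. Hence, for all small $u$ and $s$, a matrix $\Phi$ with kernel $\operatorname{range}E_s(u)$ is $\kappa_0$-stable at $\gamma(u)$, for some fixed $\kappa_0>0$.

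Fix a small $s>0$ and a nonzero smooth function $\omega\ge0$ supported near $u=0$. For $s'\in\{-s,0,s\}$, set

$$\mathcal I(s')=\iint\omega(u)\,b_1\,p\big(\gamma(u)+E_{s'}(u)b\big)\,db\,du,\qquad b\in\mathbb R^k .$$

*2) Integral estimates.* By (7), $P=P_0*\mathcal N(0,\delta^2I)$, where $\int\operatorname{dist}(z,M)^{d+5}P_0(dz)\le C\delta^{d+5}$. Let $G(u,b)$ be a bi-Lipschitz map, defined for small $u$ and $|b|\le r_0$, that satisfies $\operatorname{dist}(G(u,b),M)\ge c|b|$. We claim that

$$\iint_{|b|\le r_0}|b|^i\,|\nabla^jp(G(u,b))|\,db\,du\le C\delta^{d-m+i-j},\qquad 0\le i\le5,\quad 0\le j\le2. \tag{10}$$

Indeed, for each $z$ we have $|b|\le C(\operatorname{dist}(z,M)+|G-z|)$ and

$$|\nabla^j\varphi_\delta(G-z)|\le C\delta^{-N-j}e^{-|G-z|^2/4\delta^2}.$$

Integration in the $d+k$ variables gives at most $C\delta^{d+k-N-j}(\operatorname{dist}(z,M)+\delta)^i$. Integrating against $P_0$ proves (10).

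Stability implies $|v|\le(1+1/\kappa_0)\operatorname{dist}(x+v,M)$ for $v\in V$. The maps $G_{s'}=\gamma(u)+E_{s'}(u)b$ have injective derivative at $(0,0)$. They therefore satisfy the hypotheses of (10) when $r_0$ is small.

The same computation at fixed $u$, over all $b\in\mathbb R^k$ and with exponent $d+5$, gives

$$\int_{|b|>r_0}|b|^3\big(p+|\nabla p|\big)(G_{s'})\,db\le C\delta^{d-m+4}. \tag{11}$$

By (5), $|\int b_1\,p(G_{s'})\,db|\le C\mathcal E_\kappa(P)\int p(G_{s'})\,db$. Combining this with (10) and (11),

$$|\mathcal I(s')|\le C\,\mathcal E_\kappa(P)\,\delta^{d-m}. \tag{12}$$

*3) The second difference.* By (11), we may restrict the integrals to $|b|\le r_0$. In $\mathcal I(\pm s)$, replace $u_1$ by $u_1\mp sb_1$. The argument of $p$ becomes $G_0+\Delta_\pm$, where

$$\Delta_\pm=\mp sb_1\,\partial_1E_0(u)\,b-\tfrac12s^2b_1^2\,\partial_1^2\gamma(u)+O(|b|^3).$$

The weight becomes $\omega\mp sb_1\partial_1\omega+O(|b|^2)$.

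Expand $p$ to first order at $G_0$. In $\mathcal I(s)+\mathcal I(-s)-2\mathcal I(0)$, the terms of order zero and one in $s$ cancel. What remains of the integrand is

$$-s^2\omega\,b_1^3\,\nabla p(G_0)\cdot\partial_1^2\gamma+O\Big(|b|^3p(G_0)+|b|^4|\nabla p(G_0)|+|b|^5\sum_\pm\int_0^1|\nabla^2p(G_0+\tau\Delta_\pm)|\,d\tau\Big).$$

Since $\Delta_\pm=O(|b|^2)$ and $D\Delta_\pm=O(|b|)$, estimate (10) applies to $G_0+\tau\Delta_\pm$ for small $r_0$. The remainder thus integrates to $O(\delta^{d-m+3})$.

Our choice of the first column of $E_0$ gives $\nabla p(G_0)\cdot\partial_1^2\gamma=\partial_{b_1}[p(G_0)]$. Extend the main term to all $b$ using (11), and integrate by parts:

$$\mathcal I(s)+\mathcal I(-s)-2\mathcal I(0)=3s^2\iint\omega\,b_1^2\,p(G_0)\,db\,du+O(\delta^{d-m+3}). \tag{13}$$

*4) Positivity.* Every translate of $\varphi_\delta$, and hence $p$, satisfies

$$p(x+v)+p(x-v)\ge2p(x)e^{-|v|^2/2\delta^2}. \tag{14}$$

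By (7) and (14), the main term of (13) is at least $c\delta^{k+2}\delta^{d-N}=c\delta^{d-m+2}$. Comparison with (12) gives $\mathcal E_\kappa(P)\ge c\delta^2$ for small $\delta$.

Inequality (14) also shows that every ball of radius $\delta$ centered on $M$ has $P$-mass at least $c\delta^d$. The set $M_0$ of Proposition 2 contains the centers of $c\delta^{-d}$ disjoint such balls. Thus (3) forces $\delta\ge cT^{-2/d}$. ∎

### D. Arbitrary-Order Result

The estimator in (9) escapes Theorem 2 by using negative coefficients. The unmodified rule (4) can also reach every order.

**Theorem 3:** Fix $a>0$. For all large $T$ there are a mixture (1) with at most $T$ components and all $A_t=0$, and a set $M_{\rm bad}\subset M$ of volume at most $T^{-1/(5d)}$, such that

$$|\hat x_P-x|\le CT^{-a}$$

for every $\kappa$-stable pair with $x\notin M_{\rm bad}$. The mixture and the set may depend on $m$, but not on $\Phi$. If $d=1$, one may take $M_{\rm bad}=\emptyset$, so that $\mathcal E_\kappa(P)\le CT^{-a}$.

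### E. Proof of Theorem 3

For a smoothed curved patch, the normalized moment $Y$ expands in positive powers of the noise variance. For a smoothed *flat* patch it expands in nonpositive powers. Cancelling either expansion requires signed weights. However, the two patches nearly coincide, and the two sets of weights can be chosen to have a positive sum.

**Lemma 4:** Fix $J\ge1$. Let $\theta$ be small, $R=\log(1/\theta)$, $\theta^{2J+2}\le\rho\le\theta^2$ and $\delta=\theta\rho$. Let $D\subset M$ be a Borel set of diameter at most $C\rho$. There is a nonnegative combination $S_D$ of $O(\theta^{-d}R^{2N})$ isotropic Gaussians, centered within $4R\delta$ of $D$, such that at every $\kappa$-stable pair:

1. $|Y(S_D)|\le C$;
2. if $\operatorname{dist}(x,D)\ge R\delta$, then $Y(S_D)=O(\theta^\infty)$;
3. if $\operatorname{dist}(x,M\setminus D)\ge R\delta$, then $Z(S_D)\ge c$ and $|Y(S_D)|\le C\theta^{2J}$.

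*Proof:* Let $\pi$ be the orthogonal projection onto the affine tangent plane $H$ at a point of $D$. For $x'\in D$,

$$|\pi x'-x'|\le C\rho^2\le C\theta\delta. \tag{15}$$

Let $\mu$ be the measure on $D$ whose image under $\pi$ is Lebesgue measure on $\pi D$. Fix distinct numbers $\sigma_1,\dots,\sigma_{2J+1}\in[1,2]$, and solve the Vandermonde system

$$\sum_i(1-w_i)\sigma_i^{2j}=0\quad(1\le j\le J),\qquad \sum_iw_i\sigma_i^{-2j}=0\quad(0\le j\le J). \tag{16}$$

With $s_i=\sigma_i\delta$, define the signed measure

$$S'=\sum_is_i^{m-d}\int_D\big[(1-w_i)\,\mathcal N(x',s_i^2I)+w_i\,\mathcal N(\pi x',s_i^2I)\big]\,\mu(dx').$$

*Making the measure nonnegative.* Apply Lemma 1 with $q=1$, in units of $s_i$, to both Gaussians in the bracket. For both, use the points $z\in(s_i/R)\mathbb Z^N$ with $|z-x'|\le2Rs_i$. By (15), the combined weight of $\mathcal N(z,s_i^2I/2)$ is

$$R^{-N}g\big((z-x')/s_i\big)\,\big(1+O(R\theta)\big)>0. \tag{17}$$

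Integrating over $x'$ and summing over $i$ defines $S_D$. The set $D$ is covered by $O(\theta^{-d})$ balls of radius $\delta$, which gives the stated number of components. Since $\delta$ is at least a fixed power of $\theta$, Lemma 1 shows that $Z$ and $Y$ differ by $O(\theta^\infty)$ between $S_D$ and $S'$.

*Claims 1 and 2.* Both $|\Phi(x'-x)|$ and $|\Phi(\pi x'-x)|$ are at least $\kappa|x'-x|-C\theta\delta$. The two claims now follow from (6).

*Claim 3.* In the curved part of $S'$, replace $\mu$ by $f\,\mathrm{vol}$, where $f\ge0$ is smooth on $M$ and equals the Jacobian of $\pi$ near $D$. The derivatives of $f$ can be bounded uniformly in $D$. By stability, the replacement costs $O(\theta^\infty)$. Lemma 2 and the first half of (16) show that this part contributes $O(\delta^{2J})$ to $Y$.

For the flat part, $\pi D$ contains the ball in $H$ of radius $R\delta/2$ about $\pi x$. The plane $H$ makes an angle $O(\rho)$ with $T_xM$, so $\Phi$ is bounded below by $\kappa/2$ on its directions. We may therefore replace $\pi D$ by $H$, again at cost $O(\theta^\infty)$.

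Let $z_*$ minimize $|\Phi(z-x)|$ over $z\in H$, with minimum $\zeta$. By (15), $\zeta\le C\theta\delta$. A Gaussian integration gives

$$s^{m-d}\int_H\Pi(z-x)\,\varphi_s(\Phi(z-x))\,dz=c_H\,\Pi(z_*-x)\,e^{-\zeta^2/2s^2},$$

where $c_H\Pi(z_*-x)$ is bounded and independent of $s$. Put $s=\sigma_i\delta$ and expand the exponential. The second half of (16) cancels the terms of degree at most $J$, leaving $O(\theta^{2J+2})$.

Finally, by (17), $S_D$ dominates half the lattice version of $\sum_is_i^{m-d}\,\mu*\mathcal N(0,s_i^2I)$. Lemmas 1 and 2 then give $Z(S_D)\ge c$. ∎

We now prove the theorem. Take $\theta=T^{-1/(4d)}$ and $J\ge2da$, so that $\theta^{2J}\le T^{-a}$.

*General $d$.* Cut $M$ into $O(\rho^{-d})$ cells $D$ using a cubical grid in $\mathbb R^N$ of side $\rho=\theta^2$. Let $M_{\rm bad}$ consist of the points within $R\delta$ of a wall of the grid. Averaging over translations shows that some position of the grid has $\operatorname{vol}(M_{\rm bad})\le CR\theta\le T^{-1/(5d)}$.

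Take $P\propto\sum_DS_D$, which has $O(\theta^{-3d}R^{2N})\le T$ components. If $x\notin M_{\rm bad}$, claim 3 applies to its own cell and claim 2 to all others. Every $Z(S_D)$ is nonnegative, so (5) gives error $O(\theta^{2J})$.

*Curves.* We cover the cell boundaries with smaller and much heavier patches. Generation 1 is a partition of $M$ into $O(\theta^{-2})$ arcs of length at most $\rho_1=\theta^2$. Generation $j+1$ consists of the arcs of length $\rho_{j+1}=\theta^{1/2}\rho_j$ centered at the endpoints of the arcs of generation $j$. We stop at generation $4J$, where $\rho_{4J}=\theta^{2J+3/2}$.

Apply Lemma 4 to each arc, with $\delta_j=\theta\rho_j$, and let $P$ be the normalization of

$$S=\sum_{j=1}^{4J}W^j\sum_{D\text{ in generation }j}S_D,\qquad W=\theta^{-2J-2}.$$

There are $O(\theta^{-2})$ arcs and $O(\theta^{-3}R^{2N})\le T$ components.

Fix a stable pair and an arc $D$ of generation $j$. If claim 2 applies, the arc contributes $O(\theta^\infty)$ to $Y(S)$. If claim 3 applies, then $|Y(S_D)|\le C\theta^{2J}Z(S_D)$. Otherwise $x$ lies within arc length $2R\delta_j$ of an endpoint of $D$, and there are two cases.

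- If $j<4J$, then $R\delta_j=o(\rho_{j+1})$. Claim 3 therefore applies to the arc $D'$ of generation $j+1$ centered at that endpoint. By claim 1,
$$W^j|Y(S_D)|\le CW^{-1}\,W^{j+1}Z(S_{D'})\le CW^{-1}Z(S).$$
All such arcs together contribute at most $C\theta^{2J}Z(S)$.
- If $j=4J$, every center of $S_D$ is within $C\rho_{4J}$ of $x$. Nonnegativity and (6) give $|Y(S_D)|\le C\theta^{2J}Z(S_D)$.

Summing gives $|Y(S)|\le C\theta^{2J}Z(S)+O(\theta^\infty)$. Claim 3 applies to at least one arc of generation 1 or 2, so $Z(S)\ge c$. The theorem follows from (5). ∎

### F. Discussion of the Bounds

The number $T$ is interpreted in [1] as a measure of geometric complexity. Our bounds show that it depends on the task. Representing the data distribution to accuracy $\varepsilon$ requires order $\varepsilon^{-d/2}$ components, while reconstructing signals to that accuracy requires only $\varepsilon^{-d/4-o(1)}$. The number of measurements need not grow with $T$. It suffices to take $m=d+1$ for each signal, or $m=2d+1$ for all signals at once.

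The gain comes from averaging over the posterior. For an admissible mixture, the posterior covariance is at least $(\delta^2/2)\Pi$. A posterior sample therefore has root-mean-square error at least $\delta/\sqrt2$, while the posterior mean in Theorem 1 has error $O(\delta^2)$. That theorem applies to every sufficiently accurate admissible fit to $Q_\delta$, which suggests adding noise to the training data even when the test signals are clean.

The results have limits. They are asymptotic, they concern noise-free measurements, and their constants depend on $N$. We have not shown that the Gibbs sampler of [1] reaches the accuracy that Theorem 1 assumes. Theorem 2 is a worst-case bound over stable pairs, and does not by itself bound the error for a typical random matrix.

## V. Conclusion

The analytic CS inversion of an MFA can be far more accurate than the MFA itself. The model error is at least of order $T^{-2/d}$, whereas the best reconstruction error among faithful mixtures on a nondegenerate manifold is $T^{-4/d+o(1)}$. Extrapolation in the noise variance gives every polynomial order in every dimension. On curves, Bayes' rule alone does so. For $d\ge2$, it remains open whether the exceptional set in Theorem 3 can be removed.

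## Appendix

We prove Proposition 1. Fix $0<\epsilon<\min(1/8,\eta/d)$, and put $\ell=\delta^{1/2+\epsilon}$ and $R=\log(1/\delta)$. We cut $\nu$ into Gaussian windows of width $\ell$. After smoothing, each window is a small polynomial perturbation of one flat Gaussian, and such a perturbation can be reproduced with positive weights.

*1) Windows.* Take finitely many charts $\gamma_a$ and smooth functions $\psi_a\ge0$, compactly supported in those charts, with $\sum_a\psi_a>0$ on $M$. Fix an integer $n\ge4(\beta+1)$. The partition of unity $\psi_a^n/\sum_b\psi_b^n$ splits $\nu$ into pieces with coordinate densities $F=\psi^nh$, where $h$ is smooth and positive. We treat one chart $\gamma$.

Let $u_j$ range over $(\ell/R)\mathbb Z^d$. By Poisson summation,

$$\sum_jR^{-d}\varphi\big((u-u_j)/\ell\big)\,\mathbf 1\{|u-u_j|\le2R\ell\}=1+O(\delta^\infty).$$

Discard the windows with $\psi(u_j)\le\delta^{1/4}$. On their supports $\psi\le2\delta^{1/4}$, so the discarded mass is $O(\delta^{\beta+1})$.

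There remain $O((R/\ell)^d)$ windows. In the variable $w=(u-u_j)/\ell$, window $j$ is $(\ell/R)^dF(u_j)$ times the measure

$$\varphi(w)\,\frac{F(u_j+\ell w)}{F(u_j)}\,dw,\qquad |w|\le2R. \tag{18}$$

The ratio in (18) is $1+o(1)$, and the prefactors have bounded sum. It therefore suffices to approximate the smoothed image of each measure (18) to within $O(\delta^{\beta+1})$.

*2) Rescaling.* Let $B=D\gamma(u_j)$, with pseudoinverse $B^+$, and let the columns of $E$ be an orthonormal basis of the normal space at $\gamma(u_j)$. Introduce coordinates $z=(z',z'')$ by

$$x=\gamma(u_j)+\ell Bz'+\delta Ez'' .$$

Write $r(t)=\gamma(u_j+t)-\gamma(u_j)-Bt$. For $\xi\sim\mathcal N(0,I)$, the point $\gamma(u_j+\ell w)+\delta\xi$ has coordinates $z'=v+\zeta$ and $z''=b+\xi''$, where

$$v=w+B^+r(\ell w)/\ell,\qquad b=E^\top r(\ell w)/\delta,\qquad \zeta=(\delta/\ell)B^+\xi'.$$

Here $\xi'$ is the tangential part of $\xi$, and $\xi''=E^\top\xi$ is independent of it. The map $\ell w\mapsto\ell v$ is a diffeomorphism on a fixed neighborhood of $0$, with derivative $I$ at $0$. We may therefore regard $w$ and $b$ as functions of $v$.

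Discard the event $|\xi'|>R$, which has mass $O(\delta^\infty)$. For $|z|\le R$ the truncation in (18) is then inactive, and the density of $z$ equals

$$\varphi(z)\,\mathbb E\big[e^{\Gamma}\,\mathbf 1\{|\xi'|\le R\}\big],$$

where, with $v=z'-\zeta$,

$$\Gamma=\frac{|z'|^2-|w|^2}2+z''\cdot b-\frac{|b|^2}2+\log\frac{F(u_j+\ell w)}{F(u_j)}+\log\det\frac{\partial w}{\partial v}.$$

*3) Polynomial expansion.* Call a function of $(z,\xi')$ *small* if, for every fixed $\beta'$, it agrees on $|z|,|\xi'|\le R$ with a polynomial of bounded degree whose coefficients are $O(\delta^\epsilon)$, up to an error $O(\delta^{\beta'})$. All bounds are to be uniform in $j$. Powers of $R$ are negligible against powers of $\delta$. Hence smallness is preserved by sums, by products, by multiplication with fixed polynomials, and by composition with smooth functions vanishing at $0$.

The vector $\zeta$ is small, because $\delta/\ell=\delta^{1/2-\epsilon}$. As functions of $v$, the other ingredients of $\Gamma$ have the following Taylor coefficients, with matching remainder bounds.

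| Function | Coefficients of degree $i$ | Degrees present |
|---|---|---|
| $w-v$ | $O(\ell^{i-1})$ | $i\ge2$ |
| $b$ | $O(\ell^i/\delta)$ | $i\ge2$ |
| $\psi(u_j+\ell w)/\psi(u_j)-1$ | $O(\ell^i\delta^{-1/4})$ | $i\ge1$ |
| $h(u_j+\ell w)/h(u_j)-1$ and $\det(\partial w/\partial v)-1$ | $O(\ell^i)$ | $i\ge1$ |

Since $\ell^2/\delta=\delta^{2\epsilon}$, all of these are small. Thus $\Gamma$ and $e^\Gamma-1$ are small. Taking the expectation over $\xi'$, the density on $|z|\le R$ is

$$\varphi(z)\big(1+q_j(z)+O(\delta^{\beta+1})\big),$$

where $q_j$ has bounded degree and coefficients $O(\delta^\epsilon)$.

If $|w|,|\xi|\le R/3$, then $|z|\le R$. Both the smoothed window and $\varphi(1+q_j)$ therefore have mass $O(\delta^\infty)$ outside $|z|\le R$. Their $L^1$ distance is $O(\delta^{\beta+1})$.

*4) Positive discretization.* By (2), the map $q\mapsto((qg)*g)/\varphi$ sends $q$ to the polynomial $z\mapsto\mathbb E\,q(z/2+\xi/2)$. On polynomials of bounded degree this map is triangular and invertible, and it fixes constants. Hence

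$$\varphi(1+q_j)=\big((1+\tilde q_j)g\big)*g,$$

where $\tilde q_j$ has bounded degree and coefficients $O(\delta^\epsilon)$. For small $\delta$ we have $1+\tilde q_j>0$ on $|z|\le R$. Lemma 1 now approximates $\varphi(1+q_j)$, to within $O(\delta^\infty)$ in $L^1$, by a positive combination of $O(R^{2N})$ translates of $g$.

In the original coordinates, each translate has covariance

$$\tfrac12\big(\ell^2BB^\top+\delta^2EE^\top\big)=\tfrac12\big(\ell^2BB^\top-\delta^2BB^+\big)+\tfrac12\delta^2I .$$

Since $\delta=o(\ell)$, the first term on the right is positive semidefinite of rank $d$. Each component is thus a factor analyzer of the required form, with mean within $o(1)$ of $M$.

Summing over windows and charts and normalizing gives $\|P-Q_\delta\|_1=O(\delta^{\beta+1})$ with $T=O(\ell^{-d}R^{d+2N})$. For small $\delta$, these are at most $\delta^\beta$ and $\delta^{-d/2-\eta}$, respectively. ∎
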